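\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Uniqueness of the LASSO for $q$-level designs]{On the widest $q$-level designs with a uniformly unique LASSO estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
General position of the design matrix makes the LASSO estimator unique for all tuning parameters at once. We determine how far any such guarantee can reach when the entries of the design take $q$ equally spaced values, symmetric about zero, and the columns are not rescaled. With $n$ observations, general position allows only $O(qn^2)$ nonzero columns. We prove that, for each fixed $q\ge4$, the largest number of selectable variables compatible with almost sure uniqueness is $\exp((\log n)^{q-2+o(1)})$. The same formula gives the largest number of vertices of a simplicial polytope with vertices in $\{0,\dots,q-1\}^n$.
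\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and main results}

Consider observations $y=X\beta+z$, with an $n\times p$ design matrix $X$ and nondegenerate Gaussian noise $z$. A LASSO estimator is a solution of
\begin{equation}\label{lasso}
\min_{b\in\R^p}\ \frac12\|y-Xb\|_2^2+\lambda\|b\|_1 .
\end{equation}
We say that $X$ has \emph{uniform generic uniqueness} if, almost surely, (\ref{lasso}) has exactly one solution for every $\lambda>0$.

Chr\'etien and Darses \cite{CD} proposed a General Position Condition on $X$ alone as a sufficient condition for this property; related conditions appear in \cite{Dossal,Tib}. These conditions are tailored to continuous covariates, and it is suggested in \cite{CD} that they could be extended to more general designs, including well chosen deterministic ones. A necessary and sufficient condition was later found by Ewald and Schneider \cite{ES}, and extended to other penalties by Schneider and Tardivel \cite{ST}. The latter observed that it fails for every $\pm1$ design with $p>n$.

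What happens with more than two levels? Let
\[
\mathcal A_q=\{-(q-1),\,-(q-3),\,\dots,\,q-3,\,q-1\}.
\]
Call a variable \emph{selectable} if it belongs to the support of a solution of (\ref{lasso}) for some $y$ and $\lambda$. The other variables can be deleted without effect. Let $p_q(n)$ be the largest number of selectable variables in a design with $n$ rows, entries in $\mathcal A_q$, and uniform generic uniqueness. It is easy to see that $p_2(n)=n$, that $n\le p_3(n)\le n^2$, and that general position never allows more than $qn^2/2$ nonzero columns (Section \ref{opt}). Our main result is the following.

\begin{theo}\label{main}
For every $q\ge4$ there are $c_q,C_q>0$ such that, for all large $n$,
\[
c_q\,\frac{(\log n)^{q-2}}{(\log\log n)^{q-3}}\ \le\ \log p_q(n)\ \le\ C_q\,(\log n)^{q-2}(\log\log n)^{2q-8}.
\]
For $q=4$, an explicit design gives the exact order $\log p_4(n)=\Theta((\log n)^2)$.
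\end{theo}

Thus uniqueness can hold for superpolynomially more variables than general position permits. On the other hand, no condition on $X$ can guarantee it for a fixed number of levels and $\exp(n^{a})$ distinct columns, however small $a>0$ is. For such a design and large $n$, uniqueness fails with positive probability at every $\lambda$. We do not estimate this probability. The theorem does not cover designs whose columns are rescaled by different factors.

The proof also answers a question about lattice polytopes.

\begin{cor}\label{poly}
For fixed $q\ge4$, the largest number of vertices of a simplicial polytope with vertices in $\{0,\dots,q-1\}^n$ is $\exp((\log n)^{q-2+o(1)})$. The same holds among centrally symmetric such polytopes.
\end{cor}

For $q=2$ the maximum is $2n$; see Kaibel and Pokutta \cite{KP} for recent work on the extremal cases. Bhargava, Saraf and Volkovich \cite{BSV} and Alon \cite{Alon} estimated a different quantity, the number of lattice points in a polytope with few vertices in a bounded box. We know of no earlier superpolynomial lower bound, or subexponential upper bound, in the literature on the two problems above.

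Several tools are borrowed. The upper bound uses the disambiguation argument of \cite{AHHM} and multiplicative weights in the manner of \cite{HR}. The construction uses hashing as in \cite{CCF}, the classical unique neighbour argument for sparse random vectors, and an arithmetic version of lexicographic perturbation in linear programming.

\subsection{Plan of the paper}

Section \ref{opt} turns uniqueness into a statement about ties between columns. The upper bound is proved in Section \ref{upper}, and the designs are constructed in Section \ref{lower}.

\subsection{Notations}

The columns of $X$ are $X_j$, and $X_E$ is the submatrix with columns in $E$. We write $[k]=\{1,\dots,k\}$, $e_i$ for a coordinate vector, $\one_A$ for the indicator of $A$, and $\one$ for a vector of ones. The constants $c,C$ may depend on $q$ and change from line to line. We use the standard bound
\begin{equation}\label{massart}
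\E\max_{x\in G}\la\sigma,x\ra\le \max_{x\in G}\|x\|_2\,\sqrt{2\log|G|}
\end{equation}
for a nonempty finite set $G$ and a uniform sign vector $\sigma$.

\section{Optimality conditions}\label{opt}

Call $u\in\R^n$ \emph{feasible} if $\|X^tu\|_\infty\le1$, and call column $j$ \emph{tight} at $u$ if $|\la u,X_j\ra|=1$. A vector $b$ solves (\ref{lasso}) if and only if $u=(y-Xb)/\lambda$ is feasible and $\la u,X_j\ra=\sgn(b_j)$ whenever $b_j\ne0$. Taking $y=\lambda u\pm X_j$ shows that a variable is selectable exactly when its column is tight at some feasible $u$.

The next lemma is a form of the criterion of \cite{ES}.

\begin{lemm}\label{crit}
The following are equivalent.
\begin{enumerate}
\item[(a)] $X$ has uniform generic uniqueness.
\item[(b)] Problem (\ref{lasso}) has a unique solution for all $y$ and all $\lambda>0$.
\item[(c)] At every feasible $u$, the tight columns are linearly independent.
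\end{enumerate}
If they fail, then for every $\lambda$ uniqueness fails on a nonempty open set of $y$.
\end{lemm}

\begin{proof}
By strict convexity of the loss, all solutions share $Xb$ and $u$. Hence (c) implies (b), which implies (a).

Suppose that the tight set $E$ at $u$ is dependent. If $X_E$ does not span the range of $X$, move $u$ in a direction of that range orthogonal to $X_E$, until another column becomes tight. We may therefore assume that it spans. The vectors $y=\lambda u+X_Eb+\xi$, with $X^t\xi=0$ and $\sgn(b_j)=\la u,X_j\ra$ on $E$, then form an open set. For each of them, $b$ and its small perturbations along $\ker X_E$ are solutions.
\end{proof}

Apply (c) to $u=e_i/(q-1)$: each row has at most $n$ entries $\pm(q-1)$. This gives the upper bounds announced for $q=2,3$, and nonsingular square designs give the lower bounds.

As for general position, the first requirement in \cite{CD}, read for supports $S\subset[p]$, is that the numbers $\ep_S^t(X_S^tX_S)^{-1}\ep_S$ differ for different supports, whatever the signs $\ep_S$. Such a number is the inverse squared distance from $0$ to the affine hull of the signed columns. A hyperplane missing $0$ can then contain at most $n$ signed columns, since otherwise two different bases of their span would have the same affine hull. The condition of \cite{Tib} has the same consequence. Applied to the hyperplanes $x_i=a$, it leaves at most $qn^2/2$ nonzero entries in $X$.

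\section{Non-uniqueness for wide designs}\label{upper}

\subsection{The Few Ties Condition}

Let $q\ge4$ and $F\subset(\frac12\mathcal A_q)^n$, so that consecutive levels differ by $1$. This section uses only the following assumption.

\begin{ass}{\rm (Few Ties Condition)}\label{ties}
Every linear form which is not constant on $F$ attains its maximum over $F$ at no more than $n$ points.
\end{ass}

By Lemma \ref{crit}, it holds for $F=\{\pm X_j/2\}$ under uniform generic uniqueness. It also holds for the vertex set of a simplicial polytope.

For an integer $r\ge1$, call $S\subset[n]$ \emph{$r$-shattered} if there are levels $(a_i)_{i\in S}$ such that every $\sigma\in\{\pm1\}^S$ has a \emph{witness} $x\in F$, meaning that
\[
x_i\le a_i\ \text{ if }\sigma_i=-1,\qquad x_i\ge a_i+r\ \text{ if }\sigma_i=1 .
\]
Let $d_r$ be the largest size of such a set. A nonzero linear form supported on a shattered set is not constant on $F$. We bound $d_r$ by downward induction on $r$.

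\begin{lemm}\label{top}
We have $d_{q-3}\le C\log n$.
\end{lemm}

\begin{proof}
Let $S$ be $(q-3)$-shattered, with $|S|=t+\lfloor\log_2n\rfloor+1$ and $t>18\log(2n^2)$. If $a_i$ or $a_i+q-3$ were an extreme level, one of $\pm e_i$ would have at least $2^{|S|-1}>n$ maximizers. So $a_i=-(q-3)/2$ for all $i\in S$.

Fix $T\subset S$ of size $t$. At most $2n^2$ points of $F$ have an extreme coordinate in $T$. By (\ref{massart}), there is $\sigma\in\{\pm1\}^T$ such that all of them satisfy
\[
\la\sigma,x_T\ra\le t(q-1)/6\le t(q-3)/2 .
\]
The other points also satisfy $\la\sigma,x_T\ra\le t(q-3)/2$. Equality holds for the witnesses of the more than $n$ extensions of $\sigma$ to $S$, a contradiction.
\end{proof}

The next lemma follows from the quasipolynomial Sauer--Shelah--Perles lemma of \cite{AHHM}. We include the argument.

\begin{lemm}\label{boxes}
Let $|S|=k\ge2$. Then $F$ can be split into at most $\exp(Cd_{r+1}\log^2k)$ classes, within each of which every coordinate in $S$ varies by at most $r$.
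\end{lemm}

\begin{proof}
Fix a level $a$. Give coordinate $i$ of $x$ the mark $0$ if $x_i\le a$, the mark $1$ if $x_i\ge a+r+1$, and no mark otherwise. For $G\subset F$, let $\mathrm{sh}(G)$ count the subsets of $S$ on which $G$ realizes all patterns of marks. Then $\mathrm{sh}(F)\le(k+1)^{d_{r+1}}$. If $G_0,G_1$ are the parts of $G$ marked $0,1$ at $i$, then $\mathrm{sh}(G)\ge\mathrm{sh}(G_0)+\mathrm{sh}(G_1)$, because a set counted twice on the right can be enlarged by $i$.

Given $x$, start with $G=F$ and scan $S$. At each $i$, predict the mark whose part has the larger value of $\mathrm{sh}$, with ties resolved as $0$. If $x$ has the opposite mark, correct the prediction and replace $G$ by the part containing $x$. Each correction at least halves $\mathrm{sh}(G)$, so there are at most $d_{r+1}\log_2(k+1)$ of them. Their positions determine a word in $\{0,1\}^S$ extending the marks of $x$. Put two points in the same class if they give the same word for every $a$.
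\end{proof}

\begin{lemm}\label{move}
Let $A$ be a nonempty subset of a shattered set, and let $\sigma\in\{\pm1\}^A$. Suppose that more than $n$ points of $F$ agree with $x$ on $A$. Then there is a random point $x'\in F$ such that $\E\,\sigma_ix_i'\ge\sigma_ix_i$ for all $i\in A$, and such that every outcome has $\sigma_ix'_i\ge\sigma_ix_i+1$ for some $i\in A$.
\end{lemm}

\begin{proof}
Let $F^+$ be the set of $x'\in F$ with the last property. Suppose that the convex hull of the vectors $(\sigma_i(x'_i-x_i))_{i\in A}$, $x'\in F^+$, misses the nonnegative orthant. Separation gives a nonzero $w\ge0$ with $\sum_Aw_i\sigma_i(x_i'-x_i)\le0$ on $F^+$. This inequality also holds on $F\setminus F^+$. All the points agreeing with $x$ on $A$ are then maximizers, contrary to Assumption \ref{ties}.
\end{proof}

\subsection{The cost of one level}

The following proposition is the main step. We apply Lemma \ref{move} repeatedly while forgetting coordinates. Each move reveals information about the class in which the process ends, so moves are rare. When no move is possible, the forgotten signs have a short description, and this cannot happen often either.

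\begin{prop}\label{step}
Let $S$ be $r$-shattered, with $|S|=k\ge2$. Suppose that $F$ splits into at most $e^L$ classes, $L\ge1$, within each of which every coordinate in $S$ varies by at most $r$. Then $k\le CL(\log n+\log^2k)$.
\end{prop}

\begin{proof}
Translate the coordinates in $S$ so that $a_i=-r/2$. Then $x_i\in r/2+\Z$. The class of $x$ has a centre $c(x)\in\Z^S\cap[-q,q]^S$ with $|x_i-c_i(x)|\le r/2$. Let $\mathcal C$ be the set of centres, and put
\[
\ep=\frac1{16q},\qquad \nu=\lceil\log_2n\rceil+1,\qquad m=\Big\lfloor\frac{\ep k}{4\nu}\Big\rfloor .
\]
We may assume $m\ge1$. Then $h:=\ep k/m\le8\nu$.

\subsubsection*{Construction of a Markov chain}
A state is a tuple $(t,\sigma,A,x)$ with $0\le t\le m$, $\sigma\in\{\pm1\}^S$, $A\subset S$ and $x\in F$. Let $\gamma$ be a map from states to $[-q,q]^S$, to be chosen below. The \emph{slack} of $i$ in a state is
\[
s_i=\sigma_i(\gamma_i-x_i)+r/2 .
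\]
Initially $\sigma$ is uniform, $A_0=S$, and $x^0$ is a fixed witness of $\sigma$. The signs never change. For $0\le t<m$, step $t$ has three stages, each using fresh randomness.
\begin{enumerate}
\item Draw $\theta$ uniformly in $[1/16,1/8]$. \emph{Discard} from $A_t$ every $i$ with $s_i>\theta$.
\item \emph{Hit} each element of $S$ independently with probability $\ep/m$. Let $H_t$ be the hit set, and $B_t\subset H_t$ its part still present after stage (1). Remove $B_t$ to obtain $A_{t+1}$.
\item If $A_{t+1}\ne\emptyset$ and more than $n$ points agree with $x^t$ on $A_{t+1}$, \emph{move} to $x^{t+1}$ using a law from Lemma \ref{move}, fixed in advance for each triple $(\sigma,A_{t+1},x^t)$. Otherwise put $x^{t+1}=x^t$.
\end{enumerate}
Put $c^*=c(x^m)$ and $H=\bigcup_tH_t$. Let $\PP^i,\E^i$ refer to the same chain with $i$ never hit. We choose $\gamma$ so that, for the chain started from any state,
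\begin{equation}\label{fixed}
\gamma_i(\text{state})=\E^i[c_i^*\mid\text{state}]\qquad(i\in S).
\end{equation}
This is possible by Brouwer's theorem. Indeed, there are finitely many states, and the random threshold $\theta$ makes the transition probabilities continuous in $\gamma$.

\subsubsection*{Study of the discarded coordinates}
If $t<m$, $i\in A_t$ and $s_i\le1/16$, then $i\in A_{t+1}$ under $\PP^i$. By (\ref{fixed}) and Lemma \ref{move},
\begin{equation}\label{super}
\E^i[s_i(t+1)\mid\text{state}]\le s_i(t).
\end{equation}
At time $m$ we have $\gamma=c(x)$, so all slacks are nonnegative. Backward induction with (\ref{super}) gives
\begin{equation}\label{pos}
s_i\ge0\quad\text{in every state with }i\in A .
\end{equation}
Under $\PP^i$, the slack stopped when it first exceeds $1/16$ is thus a nonnegative supermartingale.

Let $D$ be the set of discarded coordinates. A coordinate can only be discarded before it is hit. Hence, by the maximal inequality,
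\[
\PP(i\in D)\le\PP^i(i\in D)\le16\,\E s_i(0)\le16\,\E^i\sigma_ic_i^* ,
\]
where the last step uses $\sigma_ix_i^0\ge r/2$. The set $H$ is independent of $\sigma$, and $\PP(i\notin H)\ge1/2$ does not depend on $i$. So (\ref{massart}) gives
\begin{equation}\label{D}
\E|D|\le32\,\E\max_{c\in\mathcal C}\sum_{i\notin H}\sigma_ic_i\le C\sqrt{kL}.
\end{equation}

\subsubsection*{Study of the moves}
Let $\bar c^{\,t}$ be the conditional expectation of $c^*$ given the history up to time $t$. Each coordinate is hit later with probability at most $\ep$, so $\|\gamma-\bar c^{\,t}\|_\infty\le2q\ep=1/8$.

We follow $\bar c^{\,t}$ with a probability $\pi$ on $\mathcal C$, initially uniform, whose mean is denoted by $\hat c$. At each time $t$, as long as some $i$ has $|\bar c_i^{\,t}-\hat c_i|>1/8$, take the first such $i$ and perform the \emph{update}
\[
\pi(c)\leftarrow\pi(c)\big(1+\eta\zeta(c_i-\hat c_i)\big),\qquad \zeta=\sgn(\bar c_i^{\,t}-\hat c_i),\quad\eta=\frac1{64q^2}.
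\]
The result is again a probability. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, an update raises the conditional expectation of $\log\pi(c^*)$ by at least $\eta/8-4q^2\eta^2=\eta/16$. The quantity $\log\pi(c^*)$ starts at $-L$ or above and is never positive. So the updating stops at each time, and the total number $U$ of updates satisfies
\begin{equation}\label{U}
\E U\le CL .
\end{equation}

Write $\hat c^{\,t}$ for the mean after the updates at time $t$; it is within $1/4$ of $\gamma$ in each coordinate. For $i\in A_{t+1}\cup B_t$ we have $0\le s_i(t)\le1/8$, and therefore
\begin{equation}\label{round}
\big|\hat c_i^{\,t}-(x_i^t-\sigma_ir/2)\big|\le3/8 .
\end{equation}
Thus $\hat c_i^{\,t}$ determines the integer $x_i^t-\sigma_ir/2$. If step $t$ is a move, some $i\in A_{t+1}$ has $\sigma_ix_i^{t+1}\ge\sigma_ix_i^t+1$. By (\ref{pos}) and (\ref{round}),
\[
\sigma_i\hat c_i^{\,t+1}\ge\sigma_ix_i^t-r/2+3/4>\sigma_i\hat c_i^{\,t}.
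\]
So a move at step $t$ forces an update at time $t+1$.

\subsubsection*{Encoding of the signs}
Call step $t$ \emph{quiet} if $A_{t+1}\ne\emptyset$ and there is no update at time $t+1$. At a quiet step, at most $n$ points of $F$ agree with $x^t$ on $A_{t+1}$. We describe $\sigma$ to a decoder who knows all the $H_t$, by sending:
\begin{itemize}
\item the updates $(t,i,\zeta)$ and the discards $(t,i)$, as two self-delimiting lists of at most $C(U+|D|+1)\log k$ bits in all;
\item for each quiet $t$, the index of $x^t$ among the points agreeing with it on $A_{t+1}$, in $\nu-1$ bits;
\item the signs $\sigma_i$ for all $i$ outside the sets $B_t$ with $t$ quiet.
\end{itemize}
The lists determine every $A_t$, $B_t$ and $\hat c^{\,t}$, the quiet steps, and the length of the message. The decoder works backwards in $t$. At a quiet step, the signs on $A_{t+1}$ and (\ref{round}) give $x^t$ on $A_{t+1}$. The index then gives $x^t$, and (\ref{round}) gives the signs on $B_t$.

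This code is prefix-free and determines $\sigma$, so its expected length is at least $k$. That is,
\begin{equation}\label{code}
\E\sum_{t\text{ quiet}}|B_t|\le m(\nu-1)+C\,\E(U+|D|+1)\log k .
\end{equation}
On the other hand, $\sum_t|B_t|\ge|H|-|D|$ and $\E|H|\ge\ep k/2$. At most $U+1$ steps with $B_t\neq\emptyset$ are not quiet. Also $|B_t|\le|H_t|\le2h+(|H_t|-h)^2/(4h)$, and $\E(|H_t|-h)^2\le h$. The left side of (\ref{code}) is therefore at least
\[
\ep k/2-\E|D|-2h(\E U+1)-m/4 .
\]
Using $m\nu\le\ep k/4$, $k\le n$, (\ref{D}) and (\ref{U}), we obtain $k\le C(L\log n+\sqrt{kL}\log k)$. The proposition follows.
\end{proof}

\begin{theo}\label{ub}
Under Assumption \ref{ties}, for fixed $q\ge 4$ and large $n$,
\[
\log|F|\le C(\log n)^{q-2}(\log\log n)^{2q-8}.
\]
\end{theo}

\begin{proof}
If $k=d_r\ge2$, Lemma \ref{boxes} and Proposition \ref{step} give
\[
k\le C(d_{r+1}+1)\log^2k\,(\log n+\log^2k).
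\]
Suppose that $d_{r+1}$ is at most a fixed power of $\log n$. Since $k\le n$, so is $k$. Substituting this back gives $d_r\le C(d_{r+1}+1)\log n\,(\log\log n)^2$. Starting from Lemma \ref{top}, after $q-4$ steps we reach
\[
d_1\le C(\log n)^{q-3}(\log\log n)^{2q-8}.
\]
Natarajan's lemma \cite{Nat} states that $|F|\le(q^2n)^d$ if no projection of $F$ on more than $d$ coordinates contains a product of two-element sets. We may take $d=d_1$.
\end{proof}

Under uniform generic uniqueness, selectable columns are distinct by Lemma \ref{crit}(c). This proves the upper bounds in Theorem \ref{main} and Corollary \ref{poly}.

\section{Wide designs with a unique LASSO estimator}\label{lower}

\subsection{Systems}

Fix $q\ge4$, let $N\to\infty$, and put $\Lambda=\lfloor\log N/\log\log N\rfloor$. ``Polynomial'' means $N^{O(1)}$ and ``polylogarithmic'' means $(\log N)^{O(1)}$. In each statement, the implied constants in the conclusion may depend on those in the hypothesis.

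Call a vector \emph{tame} if its Euclidean norm is at most $3$ and its sum over every interval of consecutive indices lies in $[-3,3]$. Let $Z$ be a matrix with entries in $\{0,\dots,q-2\}$, whose rows are divided into \emph{visible} and \emph{hidden} ones. For $\alpha,\alpha'\in[1/q,2]$, call $u$ \emph{admissible} if its hidden part is tame and
\[
-\alpha'\le\la u,z\ra\le\alpha\quad\text{for every column $z$ of }Z .
\]
We call $Z$ a \emph{system} if, for all such $\alpha,\alpha',u$, the columns attaining either bound have linearly independent hidden parts. It is \emph{$(r,s)$-rich} if the visible parts of its columns include all the vectors $r\one_A+e_i$ with $i\in A$ and $|A|\le s$.

We shall prove the following statement for $r=q-3,\dots,1$.

\begin{quote}
$(\mathrm H_r)$ For every polylogarithmic $k$ and every $s=O(\Lambda^{q-2-r})$, there is an $(r,s)$-rich system with $k$ visible rows, polynomially many rows, and at most $\exp(O((\log N)^{q-2}))$ columns.
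\end{quote}

For $r=q-3$ only polynomially many visible parts are required. Giving them distinct coordinate vectors as hidden parts proves $(\mathrm H_{q-3})$.

\subsection{Adding a layer}

Assume $(\mathrm H_r)$. Put $s=\Lambda^{q-2-r}$, let $Q\ge N$ be a polynomial integer, and set $P=Q^s$, $m=Q^6$ and $W=\lceil(\log N)^q\rceil$.

Draw $P$ independent \emph{new columns} $(\xi,\tau)\in\Z^k\times\Z^m$ with the following law $\mu$. The \emph{label} $\tau$ is the indicator of the set formed by $s$ independent uniform draws from $[m]$; its rows are hidden. The entries of $\xi$ are independent of each other and of $\tau$.
\begin{itemize}
\item If $r\ge2$, then $k$ is any given polylogarithmic number and the $k$ rows are visible. An entry is $r$ with probability $1/Q$, is $r-1$ with probability $1/(2k)$, and is $0$ otherwise.
\item If $r=1$, then $k=QW$ and the $k$ rows are hidden. An entry is $1$ with probability $1/Q$, and is $0$ otherwise.
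\end{itemize}
These $k+m$ rows come first. Write $\omega$ for the restriction of $u$ to them.

There is a polylogarithmic $B\ge\max(s,\log N)$ such that, with probability $1-o(1)$, each new column has at most $B$ nonzero entries and every admissible $u$ satisfies
\begin{equation}\label{B}
\|\omega\|_2\le B,\qquad|\la\omega,\one\ra|\le B .
\end{equation}
For $r=1$, this follows from tameness and the Chernoff bound, as $Pe^{-W/3}\to0$. For $r\ge2$, each $re_i$ has probability at least $1/(4Q)$, so all of them occur among the $P\ge Q^2$ vectors $\xi$ with probability $1-o(1)$. Admissibility then gives $|\omega_i|\le2+3s$ on the visible rows.

Let $\kappa\in[B^8,2B^8)$ be a power of two. Take a family $\mathcal G$ of polynomially many maps $g:[k+m]\to[\kappa]$ such that the values of a uniform member are uniform and three-wise independent. Polynomials of degree at most two over a field of characteristic two, followed by a projection, give such a family.

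By $(\mathrm H_r)$, there is an $(r,2s)$-rich system $Z_0$ with $\kappa$ visible rows and a polynomial number $N_0$ of hidden rows. For each $g\in\mathcal G$, add $R=9q^2N_0N^2$ \emph{copies} of $Z_0$. Each copy has its own block of $N_0$ consecutive hidden rows. In it, a column with visible part $z$ and hidden part $z'$ becomes $z\circ g$ on the first $k+m$ rows, $z'$ on that block, and zero elsewhere. The new columns vanish on all these blocks.

\begin{prop}\label{layer}
With probability $1-o(1)$, the new columns and the copies together form a system.
\end{prop}

\begin{proof}
We first show that any $2Q^3$ labels are linearly independent. We then show, in two parts, that at most $Q^3$ new columns attain the bound $\alpha$ at any admissible $u$.

\subsubsection*{Study of the labels}
In a minimal dependent family of $t\le2Q^3$ labels, every row that is used is used at least twice. So at least half of the $ts$ draws repeat an earlier value. The probability that such a family exists is at most
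\[
\sum_{2\le t\le2Q^3}P^t\,2^{ts}(ts/m)^{ts/2}\le\sum_{t\ge2}(8s/Q)^{ts/2}=o(1).
\]

\subsubsection*{Ties among the new columns: first part}
Put $\delta=B^{-3}$ and $I=\{i\le k:\omega_i\ge\delta\}$. Suppose that $|I|<s$. We claim that no new column attains $\alpha$.

If one does, let $A$ consist of $I$ and of the coordinates of its label where $\omega$ is positive. Then $|A|\le2s$ and $\alpha\le r\sum_{i\in A}\omega_i+rB\delta$.

For $g\in\mathcal G$ define $\omega^g\in\R^\kappa$ by $\omega^g_j=\sum_{g(i)=j}\omega_i$. For uniform $g$, three-wise independence and (\ref{B}) give
\[
\E\big|\omega^g_{g(i)}-\omega_i\big|\le B/\sqrt\kappa+2B/\kappa\le3B^{-3}.
\]
By Markov's inequality, these errors sum over $A$ to at most $24B^{-2}$ with probability at least $3/4$. Also $g$ is injective on $A$ with probability at least $1-2s^2/\kappa\ge3/4$. Fix $g$ with both properties. Then
\[
\sum_{j\in g(A)}\omega_j^g\ge\alpha/r-25B^{-2}>0 .
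\]
On the block of one of the $R$ copies attached to $g$, the norm of $u$ is at most $3/\sqrt R$. That block contributes at most $1/N$ in absolute value to the scalar product of $u$ with any column. Take in this copy a column with $z=r\one_{g(A)}+e_j$, where $j$ maximizes $\omega^g$ on $g(A)$. Admissibility gives
\[
\Big(r+\frac1{2s}\Big)\Big(\frac\alpha r-\frac{25}{B^2}\Big)\le\alpha+\frac1N .
\]
This is false for large $N$, because $\alpha/(2rs)\ge1/(2q^2B)$.

\subsubsection*{Ties among the new columns: second part}
Suppose now that $|I|\ge s$. Round $\omega$ and $\alpha$ towards zero to multiples of $\rho=\delta/(8qB)$, obtaining $\tilde\omega$ and $\tilde\alpha$. Set
\[
H^-=\{x:\la\tilde\omega,x\ra\ge\tilde\alpha-\delta/4\},\qquad H^+=\{x:\la\tilde\omega,x\ra>\tilde\alpha+\delta/4\}.
\]
New columns have $\ell_1$ norm at most $qB$. Hence those attaining $\alpha$ lie in $H^-$, and none lies in $H^+$.

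The integer vector $\tilde\omega/\rho$ has $\ell_1$ norm at most $B^2/\rho^2$. So the logarithm of the number of possible pairs $(\tilde\omega,\tilde\alpha)$ is polylogarithmic. For a fixed pair, each of the following statements fails with probability at most $e^{-Q}$, by the usual binomial bounds:
\begin{itemize}
\item if $P\mu(H^+)\ge Q$, then $H^+$ contains a new column;
\item if $P\mu(H^-)\le1+sQ^2$, then $H^-$ contains at most $Q^3$ new columns.
\end{itemize}
With probability $1-o(1)$, both therefore hold for all pairs.

Fix $s$ elements $i$ of $I$; each has $\tilde\omega_i>\delta/2$. If a point of $H^-$ in the support of $\mu$ has $\xi_i\ne r$, then setting $\xi_i=r$ sends it into $H^+$. Since the entries are independent and $\mu(\xi_i=r)=1/Q$, we get
\[
\mu(H^-)\le Q^{-s}+sQ\,\mu(H^+).
\]
The first statement gives $P\mu(H^+)<Q$, so $P\mu(H^-)\le1+sQ^2$. The second then gives the required bound $Q^3$.

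\subsubsection*{Conclusion}
Applying the above to $-u$ as well, at most $2Q^3$ new columns attain either bound. Consider a linear relation between the hidden parts of all the columns attaining a bound. For a copy attached to $g$, let $v$ be the part of $u$ on its block. Then $(\omega^g,v)$ is admissible for $Z_0$, so the rows of this block force the coefficients of the copy to vanish. The labels then force the remaining coefficients to vanish.
\end{proof}

The new system has polynomially many rows and $\exp(O((\log N)^{q-2}))$ columns. Suppose that $r\ge2$ and $s'=O(\Lambda s)$. Since $(2k)^{s'}=N^{O(s)}$, we can choose a polynomial $Q$ with $Q^{s-1}\ge4N(2k)^{s'}$. A given vector $(r-1)\one_A+e_i$, with $i\in A$ and $|A|\le s'$, equals $\xi$ with probability at least $(2k)^{-s'}/(4Q)$. It is thus missed with probability at most $e^{-N}$. By a union bound, the system is $(r-1,s')$-rich with probability $1-o(1)$. This proves $(\mathrm H_{r-1})$, and by induction $(\mathrm H_1)$.

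\subsection{From systems to designs}

It remains to enforce tameness by adding columns that create no new dependence between tight columns.

\begin{lemm}\label{design}
Let $Z$ be a system with $M$ rows, all hidden, where $M\ge2$ is a power of two. There is a design $X$ with entries in $\mathcal A_q$, $M^{O(1)}$ rows and uniform generic uniqueness, whose row space contains that of $[Z\ Y]$. Here $Y$ has entries in $\{0,\pm1\}$, has $M^{O(1)}$ columns, and depends only on $M$ and $q$.
\end{lemm}

\begin{proof}
Let $\ell=3$ if $q$ is even, and $\ell=2$ if $q$ is odd. Let $T$ be the least integer with $\ell^T>\Delta:=(q(M+1))^{M+1}$. List as $h_1,\dots,h_J$ the columns of a Hadamard matrix of order $M$ and the indicators of the intervals in $[M]$.

\subsubsection*{Construction of $X$}
Enlarge $Z$ to a matrix $\widetilde Z$ as follows. Add one zero column. For each $j\le J$, add a \emph{chain} of $2jT$ columns, numbered from $0$. On the original rows, column $0$ of the chain is $h_j$ and the others vanish. Add $2jT-1$ rows supported on the chain, which express for its coefficients the equations
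\[
-a_{2t}+\ell a_{2t+1}=0\quad(0\le t<jT),\qquad a_{2t+1}-a_{2t+2}=0\quad(0\le t<jT-1).
\]
Their solutions are the multiples of
\begin{equation}\label{chain}
(1,\ \ell^{-1},\ell^{-1},\ \ell^{-2},\ell^{-2},\ \dots,\ \ell^{-jT}),
\end{equation}
where the last value occurs once. These entries sum to at most $3$.

Define a row vector $o$. It equals $-(q-3)$ on the columns of $Z$ and $q-1$ on the added zero column. Along each chain it is $0$ if $q$ is odd, and $1,-3,1,-3,\dots$ if $q$ is even. In both cases it is orthogonal to (\ref{chain}).

Let $X$ consist of the row $o$ and the rows $o+2\tilde z$, where $\tilde z$ runs over the rows of $\widetilde Z$. The entries of the chains lie in $\{\pm1,\pm3\}$ for even $q$, and in $\{0,\pm2,4\}$ for odd $q\ge5$. So all the entries of $X$ lie in $\mathcal A_q$. Condition (c) of Lemma \ref{crit} depends only on the row space, so we check it for the matrix formed by $o$ and $\widetilde Z$.

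\subsubsection*{Independence of the tight columns}
Take a feasible vector, with coordinate $u_0$ on the row $o$ and part $u$ on the original rows. The added zero column gives $|u_0|\le1/(q-1)$. Combining a chain with the weights (\ref{chain}) gives $|\la u,h_j\ra|\le3$, so $u$ is tame. Thus $u$ is admissible for $Z$, with $\alpha=1+(q-3)u_0$ and $\alpha'=1-(q-3)u_0$.

Suppose that the tight columns satisfy a linear relation, and take one of minimal support. On chain $j$ it is $b_j$ times (\ref{chain}). Replacing each chain by the single column $(0,h_j)$ gives a relation of minimal support in an integer matrix with $M+1$ rows and entries bounded by $q$. By Cramer's rule, we may scale it so that the $b_j$ and the coefficients outside the chains are integers of absolute value at most $\Delta$.

Pairing the relation with the feasible vector shows that a signed sum of all its coefficients is zero. Suppose that some $b_j$ is nonzero, and take the largest such $j$. Every signed sum of (\ref{chain}) has $\ell$-adic valuation $-jT$, and $b_j$ has valuation less than $T$. So chain $j$ contributes a term of valuation less than $-(j-1)T$. All the other terms have valuation at least $-(j-1)T$, a contradiction.

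Hence all $b_j$ vanish. The coefficients on $Z$ then vanish because $Z$ is a system, and the row $o$ forces the last coefficient to vanish.
\end{proof}

\begin{theo}\label{lb}
For fixed $q\ge4$ and large $n$,
\[
\log p_q(n)\ge c\,(\log n)^{q-2}/(\log\log n)^{q-3}.
\]
\end{theo}

\begin{proof}
Apply Proposition \ref{layer} with $r=1$ and $Q=N$. Append zero rows to reach a power of two, and apply Lemma \ref{design}. It remains to check that the $N^{\Lambda^{q-3}}$ new columns are selectable.

For a new column $(\xi,\tau)$, let $u$ be $\xi-\one/Q$ on the first $k$ rows and zero elsewhere. Its scalar product with that column is at least $W/2$, except with probability $e^{-cW}$. Any other column $z$ of $[Z\ Y]$ is independent of $\xi$. Given $z$, the product $\la u,z\ra$ is a sum of independent centred variables bounded by $q$, with variance at most $q^2W$. By Bernstein's inequality, $|\la u,z\ra|\le W/4$ except with probability $2e^{-cW}$.

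There are $\exp(O((\log N)^{q-2}))$ pairs of columns, so all these bounds hold together with probability $1-o(1)$. For each new column, some vector of the row space of $X$ then has its largest absolute entry there. After normalization, the column is tight at a feasible vector, hence selectable.

Finally, take $N=\lfloor n^a\rfloor$ with $a>0$ small, and repeat a row to obtain exactly $n$ rows.
\end{proof}

By Lemma \ref{crit}(c), the polytope $\mathrm{conv}\{\pm X_j\}$ is simplicial and the selectable columns are distinct vertices of it. The map $x\mapsto(x+(q-1)\one)/2$ completes the proof of Corollary \ref{poly}.

\subsection{An explicit design with four levels}

Indicators of subspaces are used in \cite{BSV} to obtain many lattice points in a polytope with few vertices. Here we place them just outside a cross-polytope, so that they become vertices.

\begin{prop}
For every $k\ge3$ and $n=(3^{2k-1}+3)/2$, we have $p_4(n)\ge3^{k(k-1)}$.
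\end{prop}

\begin{proof}
Index the first $n-2$ rows by the points of the projective space of $\mathbb F_3^{2k-1}$. Let $G$ be the square matrix with columns
\[
(6\,\one_H-3\,\one;\,3,\,1)\ \text{ for each hyperplane }H,\qquad(-3\,\one;\,1,\,3),\qquad(3\,\one;\,3,\,-1).
\]
The point--hyperplane incidence matrix is invertible and has constant row sums. So a kernel vector of $G$ has the form $(t\one,t',t'')$, with
\[
-nt-3t'+3t''=3(n-2)t+t'+3t''=(n-2)t+3t'-t''=0 .
\]
These equations force $t=t'=t''=0$, so $G$ is invertible.

Append to $G$ the columns $f_V=(2\,\one_V-\one;\,1,\,1)$, one for each subspace $V$ of codimension $k$. There are at least $3^{k(k-1)}$ of them. Put
\[
Q=3^k,\qquad w=\frac{Q-1}2,\qquad b=\frac{3(Q+3)}{Q(2Q^2+9)},\qquad d=\frac1Q-b>b .
\]
Exactly $w$ hyperplanes contain $V$, and $(w-1)/3$ of these contain a given point outside $V$. Each point lies in $(n-3)/3$ hyperplanes. Substitution now shows that $f_V=Gc_V$, where $c_V$ equals $d$ on the hyperplanes containing $V$, $-b$ on the other hyperplanes, and $(1+3d)/4$ and $d$ on the last two columns. Moreover,
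\[
\|c_V\|_1=(Q+2)d=1+\vartheta,\qquad \vartheta=\frac{Q-15}{2Q^2+9}>0 .
\]
For $V\ne V'$, at least $2Q/3$ hyperplanes contain exactly one of them. Therefore
\[
\|c_V+c_{V'}\|_1\le2(1+\vartheta)-4Qb/3<2,\qquad\|c_V-c_{V'}\|_1\le2w/Q<2 .
\]

Write $v=G^tu$. If $v\in[-1,1]^n$ and $|\la v,c_V\ra|=1$, these bounds give $|\la v,c_{V'}\ra|<1$. So at most one appended column is tight at a feasible $u$. The choice $v=\sgn(c_V)/(1+\vartheta)$ shows that each is selectable.

Since $c_V$ has no zero entry, a dependent tight set requires $v\in\{\pm1\}^n$ and $|\la v,c_V\ra|=1$. Then $\vartheta/2$ is a sum of absolute entries of $c_V$. As $\vartheta<d<(1+3d)/4$, it is an integer multiple of $b$. This makes $Q+3$ divide $Q(Q-15)$, hence $54$, which is false for $Q=3^k\ge27$. Lemma \ref{crit} applies.
\end{proof}

Repeating rows shows that $p_4$ is nondecreasing. Hence $\log p_4(n)\ge c(\log n)^2$ for all large $n$, and the proof of Theorem \ref{main} is complete.

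\end{document}
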